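\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Her}{\mathrm{Her}}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfD}{\boldsymbol{\Delta}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\fiberX}{\mathcal{F}_X}
\newcommand{\orbitx}{\mathcal{O}_X}
\newcommand{\defect}{\mathcal{D}}
\newcommand{\uin}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}

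\begin{document}

\title[Sharp stability of balancedness]{Sharp stability of balancedness in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lindsey and Menon showed that the factorizations of an invertible matrix with least $L^2$ norm are the balanced ones. We strengthen this minimum principle to a global two-sided inequality. The excess of the regularizer over its minimum is at least the squared distance to the balanced factorizations of the same matrix, and at most a weighted trace norm of the moment map. The inequality holds for all depths, widths and ranks. Its constants depend only on the depth, and each of them is optimal.

We prove similar estimates for the Schatten regularizers with $0<p\leq 2$, including the nuclear norm. We also show that the moment map controls the Gram matrices of the outer layers, with constant one, in every unitarily invariant norm. Uniform convergence rates for weight decay and for the Kirwan-Ness flow follow. The main tool is a maximum principle for the linearized moment map.
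\end{abstract}

\maketitle

\section{Overview}

\subsection{The main results}
This paper concerns the minimum principle for the Deep Linear Network (DLN) established by Lindsey and Menon~\cite{LM}. That principle describes exact minimizers and exactly balanced networks. Training produces neither in finite time, so it is natural to ask how the principle degrades away from the minimizers. We give an answer that is uniform over the whole parameter space.

Fix a depth $N\geq 2$, widths $d_0,\ldots,d_N$, and a field $\F\in\{\R,\C\}$. A {\em network} is a tuple $\ww=(W_N,\ldots,W_1)$ with $W_k\in\F^{d_k\times d_{k-1}}$. Its end-to-end matrix and its moments are
\begin{equation}
\label{eq:XG}
X=W_N\cdots W_1,\qquad G_k=W_kW_k^*-W_{k+1}^*W_{k+1},\quad 1\leq k\leq N-1.
\end{equation}
We write $\bfG=(G_{N-1},\ldots,G_1)$, and call $\ww$ {\em balanced} if $\bfG=0$. Two sets are attached to $X$:
\begin{enumerate}
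\item the fiber $\fiberX$, which consists of all networks with end-to-end matrix $X$;
\item the set $\orbitx\subset\fiberX$ of balanced networks in the fiber.
\end{enumerate}
Tuples of matrices carry the inner product $\langle \ww,\bfZ\rangle=\sum_k\operatorname{Re}\Tr(W_k^*Z_k)$, with norm $\|\cdot\|_2$ and distance $\dist_2$. The main theorem of~\cite{LM} states that, when the widths are equal and $X$ is invertible, $\orbitx$ is the set of minimizers of $\|\ww\|_2$ on $\fiberX$.

Let $|A|=(A^*A)^{1/2}$. When $A$ is Hermitian, let $A^\pm=\frac12(|A|\pm A)$ be its positive and negative parts. We measure the size of the moments by
\begin{equation}
\label{eq:defect}
\defect(\bfG)=\sum_{k=1}^{N-1}\Big(k\Tr G_k^++(N-k)\Tr G_k^-\Big).
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\ww$ be any network and let $X$ be its end-to-end matrix. Then $\orbitx$ is non-empty and
\begin{equation}
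\label{eq:main}
\dist_2(\ww,\orbitx)^2\;\leq\;\|\ww\|_2^2-N\Tr|X|^{2/N}\;\leq\;\defect(\bfG).
\end{equation}
\end{theorem}

The middle term in~\eqref{eq:main} is therefore zero on $\orbitx$ and positive on the rest of the fiber, which recovers the theorem of~\cite{LM}. We call this term the {\em excess} and denote it by $\Gamma(\ww)$. Theorem~\ref{thm:main} says that a nearly balanced network is nearly minimal, and that a nearly minimal network is close to a balanced network with exactly the same end-to-end matrix. No smallness is assumed. The constants do not involve the widths, the size of the weights, or the rank and conditioning of $X$.

\begin{remark}[Sharpness]
\label{rem:sharp}
Take all widths equal to one, fix $1\leq k\leq N-1$, and set
\begin{equation}
\label{eq:example}
W_1=\cdots=W_k=1,\qquad W_{k+1}=\cdots=W_N=\varepsilon\in[0,1).
\end{equation}
The only non-zero moment is $G_k=1-\varepsilon^2$. As $\varepsilon\to0$ the set $\orbitx$ shrinks to the origin, and all three terms in~\eqref{eq:main} tend to $k$. If we exchange the roles of $1$ and $\varepsilon$, then $G_k<0$ and all three terms tend to $N-k$. Thus neither the constant one in the first inequality nor any coefficient in~\eqref{eq:defect} can be improved, even for invertible $X$. Multiplying by an identity matrix gives examples of every width.
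\end{remark}

\subsection{Schatten regularizers}
For $0<p<\infty$, let $\|A\|_p=(\Tr|A|^p)^{1/p}$, and let $\|A\|_\infty$ be the operator norm. Define
\begin{equation}
\label{eq:schatten}
\|\ww\|_p=\Big(\sum_{k=1}^N\|W_k\|_p^p\Big)^{1/p},\qquad
m_p(X)=\big(N\Tr|X|^{p/N}\big)^{1/p},
\end{equation}
and $\dist_p(\ww,\orbitx)=\min_{\bfB\in\orbitx}\|\ww-\bfB\|_p$. The moments adapted to this regularizer are
\begin{equation}
\label{eq:Gp}
G_k^{(p)}=|W_k^*|^p-|W_{k+1}|^p,\qquad 1\leq k\leq N-1.
\end{equation}
Thus $\bfG^{(2)}=\bfG$, and $\bfG^{(p)}=0$ if and only if $\ww$ is balanced.

Lindsey and Menon extend their minimum principle to $\sum_k\|W_k\|_p$ for $1<p<\infty$ and leave open the case $p=1$. The next theorem includes that case. Part (i) is elementary; the substance lies in part (ii).

\begin{theorem}
\label{thm:schatten}
Assume $\fiberX$ is non-empty.
\begin{enumerate}
\item[(i)] Let $0<p<\infty$. For each of the regularizers $\|\ww\|_p$ and $\sum_k\|W_k\|_p$, every local minimizer on $\fiberX$ is global, and the set of minimizers is $\orbitx$.
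\item[(ii)] Let $0<p\leq2$. Every $\ww\in\fiberX$ satisfies
\begin{align}
\label{eq:upper}
\|\ww\|_p^p-m_p(X)^p&\leq\defect(\bfG^{(p)}),\\
\label{eq:lower}
\dist_p(\ww,\orbitx)^2&\leq C_p\big(\|\ww\|_p^2-m_p(X)^2\big).
\end{align}
Here $C_p=1/(p-1)$ for $1<p\leq2$, and $C_p=2^{2/p-1}C_{2p}$ for $0<p\leq 1$. In particular, $C_2=1$ and $C_1=2$.
\end{enumerate}
\end{theorem}

The examples in Remark~\ref{rem:sharp} show that~\eqref{eq:upper} is sharp for every $p\in(0,2]$. We do not claim that $C_p$ is optimal when $p<2$.

\subsection{The moment map and the individual layers}
The Gram matrices of the outer layers of a balanced network are determined by $X$: we have $W_1^*W_1=(X^*X)^{1/N}$ and $W_NW_N^*=(XX^*)^{1/N}$. The $N$-th root is only H\"older continuous, so one might expect these identities to be fragile when $X$ is nearly singular. In fact, the error is at most linear in the moments.

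Let $d=\max_kd_k$. We regard a smaller matrix as a $d\times d$ matrix by appending zero rows and columns.

\begin{theorem}
\label{thm:gram}
Let $0<p\leq2$ and let $\uin{\,\cdot\,}$ be a unitarily invariant norm on $d\times d$ matrices. Every network satisfies
\begin{equation}
\label{eq:gram}
\uin{\,|W_1|^p-|X|^{p/N}}\leq\sum_{k=1}^{N-1}\uin{G_k^{(p)}},
\end{equation}
and the same bound holds for $|W_N^*|^p-|X^*|^{p/N}$. In the trace norm, the two errors obey the joint bound
\begin{equation}
\label{eq:joint}
\big\|\,|W_1|^p-|X|^{p/N}\big\|_1+\big\|\,|W_N^*|^p-|X^*|^{p/N}\big\|_1\leq\sum_{k=1}^{N-1}\big\|G_k^{(p)}\big\|_1 .
\end{equation}
\end{theorem}

Equality holds in~\eqref{eq:gram} and~\eqref{eq:joint} for the network~\eqref{eq:example} with $\varepsilon=0$. The interior layers are determined by $X$ only up to unitary factors, so for them we compare singular values. Let $\Sigma(A)$ be the $d\times d$ diagonal matrix of singular values of $A$, in decreasing order.

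\begin{corollary}
\label{cor:layers}
In the setting of Theorem~\ref{thm:gram}, for $1\leq j\leq N$,
\begin{equation}
\label{eq:layers}
\uin{\Sigma(W_j)^p-\Sigma(X)^{p/N}}\leq\frac32\sum_{k=1}^{N-1}\uin{G_k^{(p)}}.
\end{equation}
\end{corollary}

\subsection{Balancedness in deep learning and matrix analysis}

\subsubsection{Deep learning}
Balancedness for the DLN goes back to Arora, Cohen and Hazan~\cite{ACH}. The formula $m_p(X)$ for the minimum value of the regularizer is known from work on Schatten quasi-norms and representation costs~\cite{DKS,SLC}. The relation between least $L^2$ norm and balancedness is also known without a rank assumption; see~\cite{CJW} and~\cite[App.~F]{FWBH}. Our contribution is the quantitative theory.

The closest earlier result to the upper bound in~\eqref{eq:main} is due to Kobayashi, Akram and von Oswald~\cite[Prop.~3.1 and App.~B.4.3]{KAO}. They estimate the same excess by a fractional power of the moments, with a prefactor that depends on the weights. The resulting decay rate under weight decay deteriorates like $1/N$. Our bound is linear in the moments, and the rate it gives is independent of $N$.

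Razin and Cohen~\cite{RC} approximate a nearly balanced network by a balanced one, with an error of the order of the square root of the moments. Their construction changes the end-to-end matrix, whereas Theorem~\ref{thm:main} keeps it fixed. Chen, Jiang and Wang~\cite{CJW} prove an error bound for the regularized quadratic loss in a neighborhood of its critical set. In geometric invariant theory, the distance to the zero set of a moment map can be estimated with \L ojasiewicz inequalities~\cite{Lerman,Neeman}, but the constants so obtained are not explicit and depend on the representation.

Two results precede Theorem~\ref{thm:gram}. Arora, Cohen, Golowich and Hu~\cite{ACGH} compare $X^*X$ with $(W_1^*W_1)^N$, with an error that grows with the norms of the layers. Fang, Calhoun and Bi~\cite[App.~A.7]{FCB} show that $\|W_1\|_\infty^2\leq\|X\|_\infty^{2/N}+(N-1)\delta$ when every $\|G_k\|_\infty\leq\delta$, and obtain the error $2(N-1)\delta$ for the other layers. Theorem~\ref{thm:gram} and Corollary~\ref{cor:layers} extend this estimate of the largest singular value to all singular values, and to the outer Gram matrices themselves.

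\subsubsection{Matrix analysis}
Let $A_1,\ldots,A_N$ be positive semidefinite, let $s\geq\frac12$, and take $W_k=A_k^s$ and $p=1/s$. After rearrangement, \eqref{eq:upper} and~\eqref{eq:gram} become
\begin{align}
\label{eq:PS}
\Tr|A_N^s\cdots A_1^s|^{1/(sN)}&\geq\Tr A_1-\sum_{k=1}^{N-1}\Tr(A_k-A_{k+1})^+,\\
\label{eq:lipschitz}
\uin{A_1-|A_N^s\cdots A_1^s|^{1/(sN)}}&\leq\sum_{k=1}^{N-1}\uin{A_k-A_{k+1}}.
\end{align}
For $N=2$ and $s=\frac12$, inequality~\eqref{eq:PS} follows from the Powers-St\o rmer inequality~\cite{PS}. Hence the upper bound in Theorem~\ref{thm:main} is classical for two layers. More generally, if the sequence $A_k$ changes only once, then~\eqref{eq:PS} follows from the quantum Chernoff inequality~\cite{Audenaert} and the Araki-Lieb-Thirring inequality. We are not aware of an earlier proof of~\eqref{eq:PS} for general sequences, or of~\eqref{eq:lipschitz}. The latter is a norm counterpart of the implication
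\[
A\geq B\geq0\quad\Longrightarrow\quad A\geq\big(A^{k/2}B^{N-k}A^{k/2}\big)^{1/N},
\]
which is a case of Furuta's inequality~\cite{Furuta}. None of these inequalities is used in our proofs.

\subsection{Regularizing flows and weight decay}
We apply Theorem~\ref{thm:main} to three flows considered in~\cite{LM}.
\begin{enumerate}
\item {\em Training with weight decay}. For a $C^1$ cost function $E$ and $\kappa\geq0$, this is
\begin{equation}
\label{eq:wd}
\dot\ww=-\nabla_{\ww}E(X(\ww))-\kappa\ww .
\end{equation}
\item {\em The regularizing flow}. This is the gradient flow of $\frac12\|\ww\|_2^2$ on $\fiberX$ in the induced metric, for equal widths and invertible $X$. It satisfies $\bfG(t)=e^{-2t}\bfG(0)$ by~\cite[Thm.~2]{LM}.
\item {\em The Kirwan-Ness flow}. With the convention $G_0=G_N=0$, this is
\begin{equation}
\label{eq:KN}
\dot W_k=2(W_kG_{k-1}-G_kW_k),\qquad 1\leq k\leq N.
\end{equation}
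\end{enumerate}
The rate given in~\cite{LM} for the regularizing flow concerns the moments, and convergence of the Kirwan-Ness flow is obtained there without a rate. We obtain rates for the weights.

\begin{theorem}
\label{thm:flows}
\begin{enumerate}
\item[(i)] Every solution of~\eqref{eq:wd} satisfies, for all $t\geq0$ at which it is defined,
\begin{equation}
\label{eq:rate1}
\dist_2(\ww(t),\mathcal{O}_{X(t)})^2\leq\Gamma(\ww(t))\leq e^{-2\kappa t}\,\defect(\bfG(0)).
\end{equation}
The same holds for the regularizing flow, with $\kappa=1$.
\item[(ii)] Let $K=\sum_{k=1}^{N-1}d_k\max(k,N-k)^2$. Every solution of~\eqref{eq:KN} satisfies, with $\Gamma_0=\Gamma(\ww(0))$,
\begin{equation}
\label{eq:rate2}
\dist_2(\ww(t),\orbitx)^2\leq\Gamma(\ww(t))\leq\frac{K\Gamma_0}{K+4\Gamma_0t}\leq\frac{K}{4t},\qquad t>0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The last bound in~\eqref{eq:rate2} is independent of both $X$ and the initial condition. Both estimates are attained. Equality holds in~\eqref{eq:rate1} for $E=0$ and the initial condition~\eqref{eq:example} with $\varepsilon=0$. For~\eqref{eq:rate2}, take $N=2$, $W_2=0$ and $W_1=wI_d$ with $w$ real. Then $K=d$, $\Gamma=dw^2$ and $\dot w=-2w^3$, so the first two inequalities are equalities.
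\end{remark}

\subsection{Organization of the paper}
Section~\ref{sec:max} establishes a maximum principle on the fibers, and deduces from it the upper bound~\eqref{eq:upper} and Theorem~\ref{thm:gram}. Section~\ref{sec:dist} estimates the distance to $\orbitx$ and completes the proofs of Theorems~\ref{thm:main}, \ref{thm:schatten} and~\ref{thm:flows}. Section~\ref{sec:discussion} discusses the consequences for training and some remaining questions.

\section{A maximum principle on the fibers}
\label{sec:max}

We will move along a fiber in such a way that the moments change by a prescribed amount. The main point is that when all the moments increase in the positive semidefinite order, the Gram matrix of the first layer increases and that of the last layer decreases.

Throughout this section $0<p\leq2$ is fixed. We abbreviate
\begin{equation}
\label{eq:ST}
S_k=|W_k^*|^p,\qquad T_k=|W_k|^p,
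\end{equation}
and we drop the superscript from $G_k^{(p)}$, so that $G_k=S_k-T_{k+1}$. Inequalities between Hermitian matrices refer to the positive semidefinite order, and are read componentwise for tuples.

\subsection{Preliminaries}
Since $\Tr S_k=\Tr T_k$, we have $\Tr T_j=\Tr T_1-\sum_{k<j}\Tr G_k$. Taking $j=N$, and summing over $j$, gives respectively
\begin{equation}
\label{eq:traces}
\Tr T_1-\Tr S_N=\sum_{k=1}^{N-1}\Tr G_k,\qquad
\|\ww\|_p^p=N\Tr T_1-\sum_{k=1}^{N-1}(N-k)\Tr G_k .
\end{equation}
The following facts about balanced networks are standard.

\begin{lemma}
\label{le:balanced}
Let $\bfB\in\orbitx$. Then $|B_1|=|X|^{1/N}$ and $|B_N^*|=|X^*|^{1/N}$. The non-zero singular values of each $B_k$ are the $N$-th roots of those of $X$. In particular, $\|\bfB\|_r=m_r(X)$ for all $r>0$.
\end{lemma}
\begin{proof}
Balancedness gives
\[
B_k^*(B_{k+1}^*B_{k+1})^jB_k=B_k^*(B_kB_k^*)^jB_k=(B_k^*B_k)^{j+1}.
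\]
We use this for $k=N-1,\ldots,1$ to obtain $X^*X=(B_1^*B_1)^N$. In the same way, $XX^*=(B_NB_N^*)^N$. Finally, consecutive layers have the same non-zero singular values because $B_kB_k^*=B_{k+1}^*B_{k+1}$.
\end{proof}

It is enough to prove~\eqref{eq:upper}, \eqref{eq:gram} and~\eqref{eq:joint} for invertible square layers. Indeed, if each $W_k$ is padded with zeros to size $d\times d$, then $X$, $S_k$, $T_k$ and $G_k$ are padded in the same way, and the inequalities are unchanged. Both sides of each inequality are continuous in $\ww$, and invertible matrices are dense. {\em Until the end of the proof of Theorem~\ref{thm:gram} we assume that $\ww\in GL(d;\F)^N$.} Then $X$ is invertible, and $\fiberX$ is a closed subset of $(\F^{d\times d})^N$ that is contained in $GL(d;\F)^N$.

\subsection{The variation of a single layer}
Let $\Her_d$ be the real vector space of Hermitian matrices over $\F$. A linear map on $\Her_d$ is {\em positive} if it preserves positive semidefiniteness.

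Given $x_1,\ldots,x_d>0$ and $0\leq r\leq1$, the Loewner matrix $\ell^{(r)}$ has entries
\[
\ell^{(r)}_{ij}=\frac{x_i^r-x_j^r}{x_i-x_j},
\]
interpreted as $rx_i^{r-1}$ when $x_i=x_j$. Let $\circ$ denote the entrywise product. We use three classical facts, all of which may be found in~\cite{Bhatia}.
\begin{enumerate}
\item The map $A\mapsto A^r$ is smooth on positive definite matrices, and its derivative at $\diag(x_i)$ is $H\mapsto\ell^{(r)}\circ H$ (Daleckii-Krein).
\item The matrix $\ell^{(r)}$ is positive semidefinite (Loewner).
\item If $M\geq0$, then $H\mapsto M\circ H$ is a positive map (Schur).
\end{enumerate}

\begin{lemma}
\label{le:layer}
Let $W$ be invertible, $S=|W^*|^p$ and $T=|W|^p$. For $a,b\in\Her_d$, let $\dot S$ and $\dot T$ be the derivatives of $S$ and $T$ in the direction $\dot W=aW-Wb$. There are positive maps $\alpha,\beta,\alpha',\beta'$, depending only on $W$ and $p$, such that
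\begin{align}
\label{eq:dS}
\dot S&=Sa+aS-\alpha(a)-\beta(b),\\
\label{eq:dT}
\dot T&=-Tb-bT+\alpha'(b)+\beta'(a).
\end{align}
Moreover, $\Tr(a\dot S)-\Tr(b\dot T)\geq0$, with equality only if $\dot W=0$.
\end{lemma}
\begin{proof}
The statement is covariant under $(W,a,b)\mapsto(UWV^*,UaU^*,VbV^*)$ for unitary $U$ and $V$. By the singular value decomposition, we may assume that $W=\diag(s_i)$ with $s_i>0$. Put $x_i=s_i^2$ and $q=p/2\in(0,1]$, so that $S=T=\diag(x_i^q)$. We differentiate $WW^*$ and $W^*W$ and apply the Daleckii-Krein formula to find
\begin{equation}
\label{eq:entries}
\begin{aligned}
\dot S_{ij}&=\ell^{(q)}_{ij}\big((x_i+x_j)a_{ij}-2s_is_jb_{ij}\big),\\
\dot T_{ij}&=\ell^{(q)}_{ij}\big(2s_is_ja_{ij}-(x_i+x_j)b_{ij}\big).
\end{aligned}
\end{equation}
The identity
\[
(x+y)(x^q-y^q)=(x-y)(x^q+y^q)-2x^qy^q(x^{1-q}-y^{1-q}),
\]
together with continuity when $x_i=x_j$, gives
\[
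(x_i+x_j)\ell^{(q)}_{ij}=x_i^q+x_j^q-2x_i^qx_j^q\,\ell^{(1-q)}_{ij}.
\]
Thus~\eqref{eq:dS} and~\eqref{eq:dT} hold with $\alpha(H)=\alpha'(H)=M\circ H$ and $\beta(H)=\beta'(H)=M'\circ H$, where
\[
M_{ij}=2x_i^q\,\ell^{(1-q)}_{ij}\,x_j^q,\qquad M'_{ij}=2s_i\,\ell^{(q)}_{ij}\,s_j .
\]
Both $M$ and $M'$ are congruent to Loewner matrices. Hence they are positive semidefinite, and the four maps are positive.

For the last assertion, note that $\dot W_{ij}=a_{ij}s_j-s_ib_{ij}$. By~\eqref{eq:entries},
\begin{align*}
\Tr(a\dot S)-\Tr(b\dot T)
&=\sum_{i,j}\ell^{(q)}_{ij}\Big((x_i+x_j)\big(|a_{ij}|^2+|b_{ij}|^2\big)-4s_is_j\operatorname{Re}(\overline{a_{ij}}\,b_{ij})\Big)\\
&=\sum_{i,j}\ell^{(q)}_{ij}\big(|\dot W_{ij}|^2+|\dot W_{ji}|^2\big).
\end{align*}
Every entry of $\ell^{(q)}$ is strictly positive because $q>0$.
\end{proof}

\subsection{The linearized moment map}
Given $\bfa=(a_{N-1},\ldots,a_1)\in\Her_d^{N-1}$, set $a_0=a_N=0$ and define $\bfw_\bfa$ by
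\begin{equation}
\label{eq:tangent}
(\bfw_\bfa)_k=a_kW_k-W_ka_{k-1},\qquad1\leq k\leq N.
\end{equation}
The derivative of $W_N\cdots W_1$ in this direction is a telescoping sum, and it vanishes. Define
\[
L_\ww:\Her_d^{N-1}\to\Her_d^{N-1},\qquad L_\ww\bfa=d\bfG\,\bfw_\bfa .
\]
When $p=2$, this is the operator $\mathbf{H}+\mathbf{H}^*$ of~\cite[\S2.3]{LM}, restricted to Hermitian arguments.

\begin{lemma}[Maximum principle]
\label{le:max}
The operator $L_\ww$ is invertible. If $L_\ww\bfa\geq0$, then $\bfa\geq0$, and the derivatives in the direction $\bfw_\bfa$ satisfy $\dot T_1\geq0$ and $\dot S_N\leq0$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{le:layer} to the $k$-th layer with $(a,b)=(a_k,a_{k-1})$. First,
\[
\langle\bfa,L_\ww\bfa\rangle=\sum_{k=1}^N\big(\Tr(a_k\dot S_k)-\Tr(a_{k-1}\dot T_k)\big)\geq0 .
\]
Equality forces $a_kW_k=W_ka_{k-1}$ for every $k$. Since $a_0=0$ and the layers are invertible, this implies $\bfa=0$. Therefore
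\begin{equation}
\label{eq:definite}
\langle\bfa,L_\ww\bfa\rangle>0\quad\text{for all }\bfa\neq0,
\end{equation}
and $L_\ww$ is invertible.

Next, \eqref{eq:dS} and~\eqref{eq:dT} give
\begin{equation}
\label{eq:L}
\begin{aligned}
(L_\ww\bfa)_k={}&(S_k+T_{k+1})a_k+a_k(S_k+T_{k+1})\\
&-\alpha_k(a_k)-\alpha'_{k+1}(a_k)-\beta_k(a_{k-1})-\beta'_{k+1}(a_{k+1}).
\end{aligned}
\end{equation}
Split $\bfa=\bfa^+-\bfa^-$ componentwise. We evaluate~\eqref{eq:L} at $\bfa^+$ and take the trace against $a_k^-$. The first line contributes zero, because $a_k^+a_k^-=a_k^-a_k^+=0$. The second line is negative semidefinite, so its contribution is at most zero. Hence $\langle\bfa^-,L_\ww\bfa^+\rangle\leq0$. If $L_\ww\bfa\geq0$, it follows that
\[
0\leq\langle\bfa^-,L_\ww\bfa\rangle\leq-\langle\bfa^-,L_\ww\bfa^-\rangle ,
\]
and~\eqref{eq:definite} shows that $\bfa^-=0$. Finally, since $a_0=a_N=0$, we have $\dot T_1=\beta_1'(a_1)\geq0$ and $\dot S_N=-\beta_N(a_{N-1})\leq0$.
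\end{proof}

\begin{remark}
When $p=2$, we have $\langle\bfa,L_\ww\bfa\rangle=2\sum_k\|a_kW_k-W_ka_{k-1}\|_2^2$. This is a matrix-valued Dirichlet form on the path $\{0,\ldots,N\}$ with zero boundary values. Testing against the negative part is the familiar Beurling-Deny argument; see~\cite{AHK} for the theory of noncommutative Dirichlet forms.
\end{remark}

\subsection{A monotone flow}
We now integrate the maximum principle. The idea of following a flow on $\fiberX$ along which the moments are known explicitly comes from~\cite[Thm.~2]{LM}. Our flow differs from the one studied there in that its generator $\bfa$ is Hermitian, which makes Lemma~\ref{le:max} available. Primes denote quantities computed at $\ww'$.

\begin{lemma}[Comparison]
\label{le:comparison}
Let $\ww\in\fiberX$, let $\bfD\in\Her_d^{N-1}$ satisfy $\bfD\geq0$, and let $\eta\in\{1,-1\}$. There exists $\ww'\in\fiberX$ with $\bfG'=\bfG+\eta\bfD$ such that
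\begin{equation}
\label{eq:monotone}
\eta(T_1'-T_1)\geq0,\qquad\eta(S_N-S_N')\geq0,
\end{equation}
and
\begin{equation}
\label{eq:mass}
\|T_1'-T_1\|_1+\|S_N'-S_N\|_1=\sum_{k=1}^{N-1}\Tr\Delta_k .
\end{equation}
\end{lemma}
We say that $\ww'$ is obtained by {\em raising} ($\eta=1$) or {\em lowering} ($\eta=-1$) the moments by $\bfD$.
\begin{proof}
Consider the differential equation
\[
\dot\ww=\eta\,\bfw_{\bfa},\qquad\bfa=L_\ww^{-1}\bfD .
\]
Its right-hand side is smooth on the open set $GL(d;\F)^N$. Let $\ww(t)$, $0\leq t<t_*$, be the maximal solution starting at $\ww$. It stays in $\fiberX$, and $\bfG(t)=\bfG(0)+\eta t\bfD$ by the definition of $L_\ww$. By Lemma~\ref{le:max}, the matrices
\[
P(t)=\eta\big(T_1(t)-T_1(0)\big),\qquad Q(t)=\eta\big(S_N(0)-S_N(t)\big)
\]
are positive semidefinite. The first identity in~\eqref{eq:traces} gives
\[
\Tr P(t)+\Tr Q(t)=t\sum_{k=1}^{N-1}\Tr\Delta_k .
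\]
Both terms on the left are non-negative, so $\Tr T_1(t)$ is bounded on bounded time intervals. By the second identity in~\eqref{eq:traces}, so is $\|\ww(t)\|_p$. If $t_*$ were finite, the solution would remain in a compact subset of $\fiberX\subset GL(d;\F)^N$, contradicting maximality. Hence $t_*=\infty$, and we take $\ww'=\ww(1)$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:upper} and~\eqref{eq:joint}]
Lower the moments of $\ww$ by $\bfG^+$ to obtain $\ww'$, and then raise the moments of $\ww'$ by $\bfG^-$ to obtain $\ww''$. The moments of $\ww''$ vanish. By Lemma~\ref{le:balanced}, $T_1''=|X|^{p/N}$ and $S_N''=|X^*|^{p/N}$. We add the two instances of~\eqref{eq:mass} and use the triangle inequality to obtain~\eqref{eq:joint}.

The first step decreases $\Tr T_1$ by at most $\sum_k\Tr G_k^+$, and the second step does not decrease it. Thus
\[
\Tr T_1\leq\Tr|X|^{p/N}+\sum_{k=1}^{N-1}\Tr G_k^+ .
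\]
We substitute this in the second identity in~\eqref{eq:traces} to find
\[
\|\ww\|_p^p-N\Tr|X|^{p/N}\leq\sum_{k=1}^{N-1}\Big(N\Tr G_k^+-(N-k)\big(\Tr G_k^+-\Tr G_k^-\big)\Big).
\]
The right-hand side is $\defect(\bfG)$.
\end{proof}

\subsection{Barriers and unitarily invariant norms}
A network whose moments are multiples of the identity can be computed explicitly. Such networks serve as barriers.

\begin{lemma}
\label{le:barrier}
Assume $-\delta_kI\leq G_k\leq\delta_kI$ for each $k$, and let $\delta=\sum_k\delta_k$. Then
\[
\big\|T_1-|X|^{p/N}\big\|_\infty\leq\delta .
\]
\end{lemma}
\begin{proof}
First consider a network $\ww'\in\fiberX$ with $G_k'=\gamma_kI$ for real numbers $\gamma_k$. Let $W_k'=U_k|W_k'|$ be the polar decomposition. Then $S_k'=U_kT_k'U_k^*$, so that $T_{k+1}'=U_kT_k'U_k^*-\gamma_kI$. Set $V_0=I$, $V_k=U_k\cdots U_1$, $c_0=0$ and $c_k=\gamma_1+\cdots+\gamma_k$. By induction,
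\[
T_k'=V_{k-1}(T_1'-c_{k-1}I)V_{k-1}^*,\qquad W_k'=V_k(T_1'-c_{k-1}I)^{1/p}\,V_{k-1}^* .
\]
The matrices $T_1'-c_kI$ are therefore positive definite, and they commute. Multiplying the layers together, we find
\[
|X|^{p/N}=\prod_{k=0}^{N-1}(T_1'-c_kI)^{1/N}.
\]
A geometric mean of positive numbers lies between the smallest and the largest of them. Thus
\begin{equation}
\label{eq:sandwich}
T_1'-\big(\max_kc_k\big)I\leq|X|^{p/N}\leq T_1'-\big(\min_kc_k\big)I .
\end{equation}

Now raise the moments of $\ww$ by $\Delta_k=\delta_kI-G_k$. The new network has $\gamma_k=\delta_k$, so~\eqref{eq:monotone} and~\eqref{eq:sandwich} give $T_1\leq T_1'\leq|X|^{p/N}+\delta I$. If instead we lower the moments of $\ww$ by $\Delta_k=\delta_kI+G_k$, then $\gamma_k=-\delta_k$ and $T_1\geq T_1'\geq|X|^{p/N}-\delta I$.
\end{proof}

Let $\|A\|_{(m)}$ be the sum of the $m$ largest singular values of $A$. Ky Fan's dominance theorem states that if $\|A\|_{(m)}\leq\|B\|_{(m)}$ for $1\leq m\leq d$, then $\uin{A}\leq\uin{B}$ for every unitarily invariant norm~\cite[Ch.~IV]{Bhatia}.

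\begin{proof}[Proof of Theorem~\ref{thm:gram}]
We have already proved~\eqref{eq:joint}. Fix $m$ and let $\delta_k$ be the $m$-th largest singular value of $G_k$, so that
\[
\|G_k\|_{(m)}=\Tr(|G_k|-\delta_kI)^++m\delta_k .
\]
Lower the moments by $(G_k-\delta_kI)^+$ and then raise them by $(G_k+\delta_kI)^-$, where $G_k$ always denotes the moment of the original network. This truncates the eigenvalues of $G_k$ to $[-\delta_k,\delta_k]$. By~\eqref{eq:mass} and Lemma~\ref{le:barrier}, the resulting network $\ww'\in\fiberX$ satisfies
\[
\|T_1-T_1'\|_1\leq\sum_k\Tr(|G_k|-\delta_kI)^+,\qquad\big\|T_1'-|X|^{p/N}\big\|_\infty\leq\sum_k\delta_k .
\]
Consequently,
\begin{align*}
\big\|T_1-|X|^{p/N}\big\|_{(m)}&\leq\|T_1-T_1'\|_1+m\big\|T_1'-|X|^{p/N}\big\|_\infty\\
&\leq\sum_k\|G_k\|_{(m)}=\Big\|\sum_k\Sigma(G_k)\Big\|_{(m)} .
\end{align*}
Since $m$ is arbitrary, the dominance theorem and the triangle inequality give~\eqref{eq:gram}.

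For the last layer, we apply~\eqref{eq:gram} to the network whose $k$-th layer is $W_{N+1-k}^*$. Its end-to-end matrix is $X^*$ and its $k$-th moment is $-G_{N-k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layers}]
Put $g_k=\uin{G_k}$ and $g=\sum_kg_k$. We use Mirsky's inequality $\uin{\Sigma(A)-\Sigma(B)}\leq\uin{A-B}$~\cite[Ch.~IV]{Bhatia}. It shows that $\Sigma(W_k)^p$ and $\Sigma(W_{k+1})^p$ are at distance at most $g_k$. Together with Theorem~\ref{thm:gram}, it also shows that $\Sigma(W_1)^p$ and $\Sigma(W_N)^p$ lie within $g$ of $\Sigma(X)^{p/N}$. The left-hand side of~\eqref{eq:layers} is therefore bounded by both $g+\sum_{k<j}g_k$ and $g+\sum_{k\geq j}g_k$. The average of these bounds is $3g/2$.
\end{proof}

\section{The distance to the balanced orbit}
\label{sec:dist}

\subsection{Overview}
If $\bfB$ is the point of least norm in a convex set, then every point $\ww$ of the set satisfies $\langle\bfB,\ww-\bfB\rangle\geq0$. The fiber $\fiberX$ is not convex. We show that the inequality nevertheless holds, provided that the minimizer $\bfB$ is chosen to suit $\ww$. In this section the widths and the rank of $X$ are arbitrary.

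\subsection{A triangular frame}
We triangularize all the layers at once by successive QR factorizations. This is a standard device in the numerical analysis of matrix products; compare~\cite{BGV}.

Assume that $X$ has rank $\rho\geq1$. Write $X=U\Lambda^NV^*$, where $U$ and $V$ have $\rho$ orthonormal columns and $\Lambda=\diag(\lambda_1,\ldots,\lambda_\rho)$ is positive definite.

\begin{lemma}
\label{le:frame}
Let $\ww\in\fiberX$. There are matrices $Q_k\in\F^{d_k\times\rho}$ with $Q_k^*Q_k=I$, $Q_0=V$ and $Q_N=U$, with the following property. For $s\in\R$, let $\bfJ_s$ be the network with layers $Q_k\Lambda^sQ_{k-1}^*$, and let $\bfB=\bfJ_1$. Then $\bfB\in\orbitx$ and
\begin{equation}
\label{eq:support}
\langle\bfJ_s,\ww-\bfB\rangle\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
Starting from $Q_0=V$, we factor
\[
W_kQ_{k-1}=Q_kR_k,\qquad1\leq k\leq N,
\]
where $Q_k^*Q_k=I$ and $R_k$ is upper triangular with positive diagonal. This is possible because $W_kQ_{k-1}$ is injective. Indeed, $W_kQ_{k-1}R_{k-1}\cdots R_1=W_k\cdots W_1V$, and this matrix is injective since $XV=U\Lambda^N$ is.

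At the last step, $Q_NR_N\cdots R_1=U\Lambda^N$. Uniqueness of the QR factorization gives $Q_N=U$ and $R_N\cdots R_1=\Lambda^N$. In particular, $\prod_k(R_k)_{ii}=\lambda_i^N$ for each $i$.

The layers of $\bfB$ have product $U\Lambda^NV^*=X$, and
\[
B_kB_k^*=Q_k\Lambda^2Q_k^*=B_{k+1}^*B_{k+1}.
\]
Thus $\bfB\in\orbitx$. Since $Q_k^*W_kQ_{k-1}=R_k$, the inequality of arithmetic and geometric means gives
\[
\langle\bfJ_s,\ww\rangle=\sum_{i=1}^\rho\lambda_i^s\sum_{k=1}^N(R_k)_{ii}\geq N\sum_{i=1}^\rho\lambda_i^{s+1}=\langle\bfJ_s,\bfB\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bfB\in\orbitx$ be given by Lemma~\ref{le:frame} if $X\neq0$, and let $\bfB=0$ if $X=0$. In either case $\langle\bfB,\ww-\bfB\rangle\geq0$, so
\[
\|\ww-\bfB\|_2^2=\|\ww\|_2^2-\|\bfB\|_2^2-2\langle\bfB,\ww-\bfB\rangle\leq\|\ww\|_2^2-\|\bfB\|_2^2 .
\]
By Lemma~\ref{le:balanced}, $\|\bfB\|_2^2=N\Tr|X|^{2/N}$. This proves the first inequality in~\eqref{eq:main}. The second is the case $p=2$ of~\eqref{eq:upper}, which was proved in Section~\ref{sec:max}.
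\end{proof}

\begin{remark}
If $\ww$ is itself balanced, the proof shows that $\ww=\bfB$. Thus, for $X\neq0$, every point of $\orbitx$ has layers $Q_k\Lambda Q_{k-1}^*$ with $Q_0=V$ and $Q_N=U$. It follows that $\orbitx$ is a single orbit under unitary changes of basis in the hidden layers, whatever the rank of $X$.
\end{remark}

\subsection{Hidden convexity for Schatten regularizers}
We identify a network with the block diagonal matrix formed from its layers. Then $\|\ww\|_p$ is the Schatten norm, or quasi-norm, of that matrix.

For $1<p\leq2$ we use the inequality of Ball, Carlen and Lieb~\cite{BCL},
\begin{equation}
\label{eq:BCL}
\Big(\frac{\|A+Y\|_p^p+\|A-Y\|_p^p}{2}\Big)^{2/p}\geq\|A\|_p^2+(p-1)\|Y\|_p^2 .
\end{equation}
Its left-hand side is at most $\frac12(\|A+Y\|_p^2+\|A-Y\|_p^2)$, since $2/p\geq1$. For $0<p\leq1$ we use the $p$-triangle inequality and H\"older's inequality~\cite{Bhatia,McCarthy},
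\begin{equation}
\label{eq:quasi}
\|A+Y\|_p^p\leq\|A\|_p^p+\|Y\|_p^p,\qquad\|AY\|_p\leq\|A\|_{2p}\|Y\|_{2p}.
\end{equation}
Uniform convexity fails when $p\leq 1$. We get around this by splitting each layer in two, which doubles both the depth and the exponent. The argument is modeled on the factorization proof of complex uniform convexity of the trace class by Haagerup and Pisier~\cite{HP}.

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
{\em Step 1: part (i).} Let $\ww$ be a local minimizer, and define $S_k$ and $T_k$ by~\eqref{eq:ST}. For a Hermitian matrix $a$, replace $(W_{k+1},W_k)$ by $(W_{k+1}e^{-\tau a},e^{\tau a}W_k)$. This gives a curve in $\fiberX$. The matrix $W_k^*e^{2\tau a}W_k$ vanishes on $\ker W_k$ and is positive definite on its orthogonal complement. Hence $\Tr|e^{\tau a}W_k|^p$ is smooth in $\tau$, and its derivative at $\tau=0$ is $p\Tr(aS_k)$. In the same way, the derivative of $\Tr|W_{k+1}e^{-\tau a}|^p$ is $-p\Tr(aT_{k+1})$. Since $a$ is arbitrary,
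\[
\theta_kS_k=\theta_{k+1}T_{k+1}.
\]
Here $\theta_j=1$ for the first regularizer. For the second, $\theta_j=\|W_j\|_p^{1-p}$, with $\theta_j=1$ if $W_j=0$. In the second case we take traces to find $\|W_k\|_p=\|W_{k+1}\|_p$, so that $\theta_k=\theta_{k+1}$. In both cases $S_k=T_{k+1}$ for all $k$, and $\ww\in\orbitx$.

Each regularizer is continuous and coercive, so it attains its minimum on the closed set $\fiberX$. By Lemma~\ref{le:balanced}, it is constant on $\orbitx$. This proves (i).

\smallskip
Inequality~\eqref{eq:upper} was proved in Section~\ref{sec:max}, so only~\eqref{eq:lower} remains. Write $w=\|\ww\|_p$ and $m=m_p(X)$. If $X=0$, then $\orbitx=\{0\}$ and~\eqref{eq:lower} holds because $C_p\geq1$. We assume from now on that $X\neq0$.

\smallskip
{\em Step 2: the case $1<p\leq2$.} Take $\bfB$ from Lemma~\ref{le:frame}, and set $\bfZ=\ww-\bfB$ and $\bfJ=\bfJ_{p-1}$. Then $\langle\bfJ,\bfB\rangle=m^p$ and $\|\bfJ\|_{p/(p-1)}=m^{p-1}$. By the duality of Schatten norms and~\eqref{eq:support},
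\[
m^{p-1}\|\bfB+t\bfZ\|_p\geq\langle\bfJ,\bfB+t\bfZ\rangle\geq m^p,\qquad t\geq0 .
\]
Thus $\|\bfB+t\bfZ\|_p\geq m=\|\bfB\|_p$ for $t\geq0$. By~\eqref{eq:BCL}, the continuous function
\[
f(t)=\|\bfB+t\bfZ\|_p^2-(p-1)t^2\|\bfZ\|_p^2
\]
is midpoint convex, and hence convex. Therefore, for $0<t\leq1$,
\[
f(1)-f(0)\geq\frac{f(t)-f(0)}{t}\geq-(p-1)t\|\bfZ\|_p^2 .
\]
Letting $t\to0$ gives $f(1)\geq f(0)$, that is, $(p-1)\|\bfZ\|_p^2\leq w^2-m^2$.

\smallskip
{\em Step 3: the case $0<p\leq1$.} Put $r=2p$. Finitely many doublings bring $p$ into $(1,2]$. By induction, we may therefore assume that~\eqref{eq:lower} holds with exponent $r$ for networks of every depth and all widths.

Use the polar decomposition $W_k=U_k|W_k|$ to write $W_k=W_k''W_k'$, where $W_k'=|W_k|^{1/2}$ and $W_k''=U_k|W_k|^{1/2}$. The network
\[
\widehat\ww=(W_N'',W_N',\ldots,W_1'',W_1')
\]
has depth $2N$ and end-to-end matrix $X$. Let $\widehat\bfB=(B_N'',B_N',\ldots,B_1'',B_1')$ be a balanced network in the same fiber that is closest to $\widehat\ww$ in $\|\cdot\|_r$. We denote by $\ww',\ww'',\bfB',\bfB''$ the corresponding block diagonal matrices with $N$ blocks. By construction and by Lemma~\ref{le:balanced},
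\[
\|\ww'\|_r^2=\|\ww''\|_r^2=w,\qquad\|\bfB'\|_r^2=\|\bfB''\|_r^2=m .
\]
Thus $\|\widehat\ww\|_r^2=2^{1/p}w$ and $\|\widehat\bfB\|_r^2=2^{1/p}m$. Set $u=\|\ww''-\bfB''\|_r$ and $v=\|\ww'-\bfB'\|_r$. The induction hypothesis reads
\begin{equation}
\label{eq:induction}
(u^{2p}+v^{2p})^{1/p}=\|\widehat\ww-\widehat\bfB\|_r^2\leq2^{1/p}C_{2p}(w-m).
\end{equation}

Let $B_k=B_k''B_k'$. These layers have product $X$. Since $\widehat\bfB$ is balanced,
\[
B_kB_k^*=\big(B_k''(B_k'')^*\big)^2=\big((B_{k+1}')^*B_{k+1}'\big)^2=B_{k+1}^*B_{k+1},
\]
so $\bfB\in\orbitx$. Now $\ww-\bfB=(\ww''-\bfB'')\ww'+\bfB''(\ww'-\bfB')$. By~\eqref{eq:quasi} and the Cauchy-Schwarz inequality,
\[
\|\ww-\bfB\|_p^p\leq u^pw^{p/2}+v^pm^{p/2}\leq(u^{2p}+v^{2p})^{1/2}(w^p+m^p)^{1/2}.
\]
We raise this to the power $2/p$, and use~\eqref{eq:induction} together with the bound $(w^p+m^p)^{1/p}\leq2^{1/p-1}(w+m)$, to obtain
\[
\|\ww-\bfB\|_p^2\leq2^{2/p-1}C_{2p}(w^2-m^2).\qedhere
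\]
\end{proof}

\subsection{Application to the flows}
Here $p=2$, and $G_k$ is given by~\eqref{eq:XG}.

\begin{proof}[Proof of Theorem~\ref{thm:flows}]
(i) We recall the usual computation of the evolution of the moments. The gradient of $E(X(\ww))$ with respect to $W_k$ is
\[
F_k=(W_N\cdots W_{k+1})^*\,\nabla E(X)\,(W_{k-1}\cdots W_1)^* .
\]
Since $F_kW_k^*=W_{k+1}^*F_{k+1}$, the cost function does not contribute to $\dot G_k$, and $\dot\bfG=-2\kappa\bfG$ along~\eqref{eq:wd}. The regularizing flow satisfies the same equation with $\kappa=1$. As $\defect$ is positively homogeneous of degree one, \eqref{eq:rate1} follows from Theorem~\ref{thm:main}.

(ii) The right-hand side of~\eqref{eq:KN} has the form~\eqref{eq:tangent} with $\bfa=-2\bfG$, so $X$ is constant. Hence
\[
\dot\Gamma=\frac{d}{dt}\|\ww\|_2^2=4\sum_{k=1}^N\big(\Tr(W_k^*W_kG_{k-1})-\Tr(W_kW_k^*G_k)\big)=-4\|\bfG\|_2^2 .
\]
In particular, the solution is bounded and exists for all $t\geq0$. By Theorem~\ref{thm:main}, the bound $\|G_k\|_1\leq\sqrt{d_k}\,\|G_k\|_2$ and the Cauchy-Schwarz inequality,
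\[
0\leq\Gamma\leq\sum_{k=1}^{N-1}\max(k,N-k)\|G_k\|_1\leq\sqrt K\,\|\bfG\|_2 .
\]
Thus $\dot\Gamma\leq-4\Gamma^2/K$. We integrate this inequality and use the first inequality in~\eqref{eq:main} to obtain~\eqref{eq:rate2}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Fast regularization and slow learning}
Lindsey and Menon propose to view~\eqref{eq:wd} as a fast relaxation to the balanced networks, followed by slow learning. Theorem~\ref{thm:flows} gives a rigorous bound for the first stage. Once
\[
t\geq\frac1{2\kappa}\log\frac{\defect(\bfG(0))}{\varepsilon^2},
\]
the weights lie within $\varepsilon$ of a balanced network with the same end-to-end matrix, and hence with the same cost. From then on, the regularized objective $E(X)+\frac\kappa2\|\ww\|_2^2$ differs from
\[
E(X)+\frac{\kappa N}{2}\Tr|X|^{2/N}
\]
by at most $\kappa\varepsilon^2/2$. This time does not depend on $E$, and the estimate persists as $X(t)$ approaches a matrix of lower rank. The last point matters because the penalty $\Tr|X|^{2/N}$ favors low rank. We have not shown that $\ww(t)$ stays close to a single trajectory of the balanced dynamics.

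\subsection{Remaining questions}
The restriction $p\leq2$ in~\eqref{eq:upper} enters through the positivity of the Loewner matrices in Lemma~\ref{le:layer}. Some restriction is necessary. Let $N=2$, and let $W_1$ and $W_2$ be the orthogonal projections onto two lines at angle $\theta$. Then~\eqref{eq:upper} reads $1-(\cos\theta)^{p/2}\leq\sin\theta$, which fails for $p>4$ when $\theta$ is slightly less than $\pi/2$. We do not know the largest admissible exponent at general depth.

Theorem~\ref{thm:gram} controls the Gram matrices in the operator norm, whereas our estimates for the weights use Schatten exponents $p\leq2$. It would be useful to know whether some $\bfB\in\orbitx$ always satisfies $\max_k\|W_k-B_k\|_\infty^2\leq C\sum_k\|G_k\|_\infty$ with $C$ independent of the widths and, if so, how the best constant depends on $N$.

\begin{thebibliography}{99}

\bibitem{AHK}
S.~Albeverio and R.~H\o egh-Krohn, {\em Dirichlet forms and Markov semigroups on $C^*$-algebras}, Comm. Math. Phys., 56 (1977), pp.~173--187.

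\bibitem{ACGH}
S.~Arora, N.~Cohen, N.~Golowich, and W.~Hu, {\em A convergence analysis of gradient descent for deep linear neural networks}, ICLR, 2019. arXiv:1810.02281.

\bibitem{ACH}
S.~Arora, N.~Cohen, and E.~Hazan, {\em On the optimization of deep networks: Implicit acceleration by overparameterization}, ICML, 2018.

\bibitem{Audenaert}
K.~M.~R. Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'{\i}n, and F.~Verstraete, {\em Discriminating states: The quantum Chernoff bound}, Phys. Rev. Lett., 98 (2007), 160501.

\bibitem{BCL}
K.~Ball, E.~A. Carlen, and E.~H. Lieb, {\em Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math., 115 (1994), pp.~463--482.

\bibitem{Bhatia}
R.~Bhatia, {\em Matrix Analysis}, Graduate Texts in Mathematics 169, Springer, 1997.

\bibitem{BGV}
A.~Bojanczyk, G.~H. Golub, and P.~Van~Dooren, {\em The periodic Schur decomposition: Algorithms and applications}, Proc. SPIE, 1770 (1992), pp.~31--42.

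\bibitem{CJW}
P.~Chen, R.~Jiang, and P.~Wang, {\em Error bound analysis for the regularized loss of deep linear neural networks}, arXiv:2502.11152, 2025.

\bibitem{DKS}
Z.~Dai, M.~Karzand, and N.~Srebro, {\em Representation costs of linear neural networks: Analysis and design}, NeurIPS, 2021.

\bibitem{FCB}
Y.~Fang, V.~D. Calhoun, and Y.~Bi, {\em Minimal sharpness of linear networks}, arXiv:2612.07630, 2026.

\bibitem{FWBH}
Z.~Furman, S.~W\"aldchen, Y.~Bei, and L.~Hodgkinson, {\em Benign loss landscapes can coexist with worst-case hardness}, arXiv:2609.13057, 2026.

\bibitem{Furuta}
T.~Furuta, {\em $A\geq B\geq0$ assures $(B^rA^pB^r)^{1/q}\geq B^{(p+2r)/q}$ for $r\geq0$, $p\geq0$, $q\geq1$ with $(1+2r)q\geq p+2r$}, Proc. Amer. Math. Soc., 101 (1987), pp.~85--88.

\bibitem{HP}
U.~Haagerup and G.~Pisier, {\em Factorization of analytic functions with values in non-commutative $L_1$-spaces and applications}, Canad. J. Math., 41 (1989), pp.~882--906.

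\bibitem{KAO}
S.~Kobayashi, Y.~Akram, and J.~von Oswald, {\em Weight decay induces low-rank attention layers}, NeurIPS, 2024. arXiv:2410.23819.

\bibitem{Lerman}
E.~Lerman, {\em Gradient flow of the norm squared of a moment map}, Enseign. Math., 51 (2005), pp.~117--127.

\bibitem{LM}
K.~Lindsey and G.~Menon, {\em Regularization implies balancedness in the deep linear network}, arXiv:2511.01137, 2025.

\bibitem{McCarthy}
C.~A. McCarthy, {\em $c_p$}, Israel J. Math., 5 (1967), pp.~249--271.

\bibitem{Neeman}
A.~Neeman, {\em The topology of quotient varieties}, Ann. of Math., 122 (1985), pp.~419--459.

\bibitem{PS}
R.~T. Powers and E.~St\o rmer, {\em Free states of the canonical anticommutation relations}, Comm. Math. Phys., 16 (1970), pp.~1--33.

\bibitem{RC}
N.~Razin and N.~Cohen, {\em Implicit regularization in deep learning may not be explainable by norms}, NeurIPS, 2020. arXiv:2005.06398.

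\bibitem{SLC}
F.~Shang, Y.~Liu, and J.~Cheng, {\em Unified scalable equivalent formulations for Schatten quasi-norms}, arXiv:1606.00668, 2016.

\end{thebibliography}

\end{document}
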